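# Explosive Quantiles in Spatial Quantile Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a quantile autoregression in time, the autoregressive coefficient may exceed one at some quantile levels. The series can remain stationary, and its tail index can be any positive number. The theory of spatial quantile autoregressive (SQAR) models excludes this case by a contraction condition. We study the model without that condition, on a lattice of any dimension with symmetric weights of finite range. Under a density assumption on the shocks we prove four results. First, if the explosive quantiles have positive probability, however small, then no stationary solution has a finite mean. Second, a weakly dependent stationary solution exists if and only if an associated random operator exhibits Anderson localization at zero. Third, every such solution with explosive quantiles has tail index exactly one, and its sample mean converges to a nondegenerate Cauchy law. Fourth, the spatial lag function is then consistently estimated, without instruments, from the neighborhood of the largest observation.

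*Key words:* Spatial quantile autoregressive models; Stationarity; Anderson localization; Tail index; Cauchy limit

## 1 Introduction

The spatial autoregressive (SAR) model of Whittle (1954) and Cliff and Ord (1973) relates each response to a weighted average of its neighbors through one coefficient $\lambda$. Su and Yang (2011) allowed this coefficient to be a function $\lambda(\tau)$ of the quantile level, which gives the SQAR model. Dong, Hou and Song (2021) proposed fused penalties to find the levels over which such a function is constant.

This literature keeps the stability restriction of the SAR model. Dong, Hou and Song impose $|\lambda|<1$, and contraction conditions also underlie the later network models of Xu et al. (2024) and Wang et al. (2026). For a function the restriction is severe. The simulations of Dong, Hou and Song take $\lambda(\tau)=\lambda+c_0F^{-1}(\tau)$, with $F$ normal or $t(3)$. This is below one at the nine levels they use. On the whole unit interval it exceeds one for every $c_0>0$. One needs to know whether such a function defines a model at all, and what data it generates.

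For time series the answer is classical. Stationarity is governed by the sign of $E\log|\lambda(\tau)|$ (Brandt, 1986; Bougerol and Picard, 1992). The tail index is the positive root $k$ of $E|\lambda(\tau)|^k=1$ (Kesten, 1973; Goldie, 1991). Hence rare explosive quantiles are compatible with a finite variance, a feature emphasized by Koenker and Xiao (2006). These results use products along the direction of time, and a simultaneous model has no such direction.

Our starting point is that division by $\lambda(\tau_i)$ turns the SQAR equations into a linear system for the random operator of Anderson (1958). Its theory supplies several of our tools:

- the eigenvalue bounds of Wegner (1981), Minami (1996) and Hislop and Müller (2008);
- spectral averaging (Simon and Wolff, 1986);
- fractional moments and finite-volume criteria (Aizenman and Molchanov, 1993; Aizenman et al., 2001).

Cauchy behavior of resolvents is familiar in that theory. The closest limit theorem is that of Aizenman and Warzel (2015), which concerns Herglotz functions such as the trace of a resolvent. Moran and Bouchaud (2019) connected near-instability of economic networks with heavy tails by physical arguments. The SQAR response is different from a resolvent entry. It is an infinite signed sum of such entries, weighted by errors that depend on the coefficients.

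We prove spatial counterparts of the Bougerol–Picard and Kesten–Goldie theorems, and the answer differs sharply from the temporal one. Localization takes the place of the logarithmic moment condition. The tail index no longer depends on $\lambda(\cdot)$: it equals one whenever there are explosive quantiles. The absence of a finite mean is proved without any localization or dependence assumption. To our knowledge these results are new.

Section 2 gives the model, the main theorems and the estimator. Section 3 gives computable conditions for existence. Section 4 treats two examples, and Section 5 discusses what remains open. The proofs are in the Appendix.

## 2 Methodology

### 2.1 Spatial Autoregressive Model

Units are indexed by $\mathbb Z^d$, $d\ge1$. Let $|\cdot|$ be the maximum norm, $B_R(i)=\{j:|j-i|\le R\}$ and $B_R=B_R(0)$. The weights $W=(w_{ij})$ satisfy the following condition.

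- **(A1)** $w_{ij}=w(i-j)\ge0$, where $w(j)=w(-j)$, $w(0)=0$ and $\sum_jw(j)=1$. Moreover, $w(j)=0$ for $|j|>r_0$, and $w$ is positive at the coordinate unit vectors.

Rook, queen and distance-band weights are covered. The Fourier transform $\hat w$ has range $[w_-,1]$ with $-1\le w_-<0$. For rook weights, $w_-=-1$.

Consider the equations
$$
Y_i=\lambda_iU_i+\varepsilon_i,\qquad U_i=\sum_jw_{ij}Y_j,\qquad i\in\mathbb Z^d, \tag{2.1}
$$
with i.i.d. shocks $(\lambda_i,\varepsilon_i)$. A *stationary solution* satisfies (2.1) almost surely and is jointly strictly stationary with the shocks.

Suppose that a solution is a measurable function of the shocks that commutes with translations. Let $Y^*$ be its value when $(\lambda_0,\varepsilon_0)$ is replaced by an independent copy. We use a bounded version of the dependence measure of Wu (2005),
$$
\Delta(j)=E\min(1,|Y_j-Y_j^*|).
$$
The solution is *weakly dependent* if $\Delta(j)=O(|j|^{-a})$ for some $a>a_d$. Here $a_d\ge d$ is a finite constant depending only on $d$, fixed in the proof of Theorem 2.2. No moment of $Y$ is assumed, and $Y$ need not be linear in the errors.

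The SAR model is the case of a constant coefficient.

**Proposition 2.1.** *Assume (A1), $\lambda_i\equiv\lambda$, and that $\varepsilon_0$ is not constant. If $\lambda\ge1$ or $\lambda\le1/w_-$, there is no weakly dependent stationary solution.*

### 2.2 Spatial Quantile Autoregressive Model

The SQAR model in random-coefficient form is (2.1) with
$$
\lambda_i=\lambda(\tau_i),\qquad \varepsilon_i=\alpha(\tau_i)+\beta(\tau_i)^TX_i+e_i,
$$
where the $\tau_i$ are uniform on $(0,1)$. The extra error $e_i$ appears in the designs of Dong, Hou and Song (2021) and may be absent. Put $V_i=1/\lambda_i$. We assume:

- **(A2)** The pairs $(\lambda_i,\varepsilon_i)$ are i.i.d., and $E|\varepsilon_0|^q<\infty$ for some $q>2$.
- **(A3)** $(V_0,\varepsilon_0)$ has a density $p(v,x)$. For some $C$, some $\gamma\in(0,1]$ and all $v,v'$,
$$
\int(1+x^2)p(v,x)\,dx\le\frac{C}{1+v^2},\qquad \int|p(v,x)-p(v',x)|\,dx\le C|v-v'|^\gamma .
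$$

These conditions allow $\varepsilon_i$ to depend on $\lambda_i$, and they put no bound on $\lambda(\cdot)$. We say that the model has *explosive quantiles* if
$$
P(\lambda_0>1)+P(\lambda_0<1/w_-)>0 .
$$

**Theorem 2.1.** *Assume (A1) and (A2).*

1. **Unit roots:** *If $|\lambda_0|\le1$ almost surely and $P(|\lambda_0|<1)>0$, there is a weakly dependent stationary solution with $E|Y_0|^q<\infty$.*
2. **Explosive quantiles:** *If (A3) holds and there are explosive quantiles, every stationary solution has $E|Y_0|=\infty$.*

Thus, under (A1)–(A3), with rook weights or with $\lambda(\cdot)\ge0$, an integrable stationary solution exists exactly when $|\lambda(\tau)|\le1$ for almost every $\tau$. Part 1 needs no density. It allows a common unit root on any proportion of the quantile levels short of all of them.

### 2.3 Stationary Solutions with Explosive Quantiles

#### 2.3.1 Existence

Let $H=\operatorname{diag}(V_i)-W$, so that (2.1) reads $(HY)_i=V_i\varepsilon_i$. For a finite set $D$, let $H_D$ be the restriction of $H$ to $D$. Under (A3), $G_D=H_D^{-1}$ exists almost surely. The model on $D$, with zero responses outside, has the solution
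$$
Y^D=\varepsilon_D+G_DW_D\varepsilon_D .
$$
With $\partial B_R=B_R\setminus B_{R-r_0}$, define
$$
\ell(R)=\sum_{u\in\partial B_R}E|G_{B_R}(0,u)|^{1/10}.
$$
Rapid decay of $\ell$ is Anderson localization of $H$ at zero, in the fractional-moment sense.

**Theorem 2.2.** *Under (A1)–(A3), the following are equivalent.*

(a) *A weakly dependent stationary solution exists.*

(b) $\liminf_{R\to\infty}R^{4d}\ell(R)=0$.

(c) *$\ell(R)\le C\exp(-R^{1/4})$ for some $C$ and all $R$.*

*The weakly dependent solution is then unique. For every finite $D\supset B_R(i)$ it satisfies*
$$
E|Y_i-Y_i^D|^{1/10}\le C|D|\exp(-R^{1/5}). \tag{2.2}
$$

Existence therefore depends only on $W$ and the distribution of $\lambda(\tau)$. By (2.2), the solution is the limit of the finite-sample models.

#### 2.3.2 Tails and the Sample Mean

Let $D_N=\{1,\dots,N\}^d$, $n=N^d$ and $\bar Y_n=n^{-1}\sum_{i\in D_N}Y_i$.

**Theorem 2.3.** *Assume (A1)–(A3) and explosive quantiles. Let $Y$ be a weakly dependent stationary solution.*

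1. **Tail index one:** *There are $K,K',c\in(0,\infty)$ such that, for both signs and as $t\to\infty$,*
$$
P(\pm Y_0>t)=\frac Kt+O(t^{-1-c}),\qquad P(\pm U_0>t)=\frac{K'}t+O(t^{-1-c}).
$$
2. **Cauchy limit:** *$\bar Y_n$ converges in distribution to a Cauchy law with positive scale.*

The two tails are asymptotically equal even when all coefficients and errors are positive. If $E\|X_0\|<\infty$, it follows that any two planes $\alpha(\tau)+\lambda(\tau)U_0+\beta(\tau)^TX_0$ with different lag coefficients occur in either order with positive probability. So on a lattice, explosive quantiles force quantile crossing. The function $\lambda(\cdot)$, taken nondecreasing, remains the quantile function of the individual lag coefficients.

Bounded statistics behave normally. By (2.2), $\sum_j\Delta(j)^{1/2}<\infty$. Hence the central limit theorem of El Machkouri, Volný and Wu (2013) applies to averages of bounded Lipschitz functions of $(Y_i,U_i)$.

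### 2.4 Estimation of the Spatial Lag Function

Crossing invalidates the usual instrumental quantile restrictions, but the heavy tails give another route. Let $r_n=\lceil\sqrt{\log n}\rceil$. Suppose that $Y$ is observed on $D_N$ and on a margin of width $r_n+r_0$. Let $\hat k$ maximize $|Y_k|$ over $D_N$, and put
$$
\hat\lambda_j=Y_j/U_j,\qquad j\in\mathcal S_n=B_{r_n}(\hat k)\setminus\{\hat k\}.
$$
Let $\hat F_n$ be the empirical distribution function of these ratios.

**Theorem 2.4.** *Under the conditions of Theorem 2.3:*

1. **Individual coefficients:** *For every $\eta>0$, $\max_{j\in\mathcal S_n}|\hat\lambda_j-\lambda_j|=O_p(n^{-1+\eta})$.*
2. **Consistency:** *$\sup_x|\hat F_n(x)-P(\lambda_0\le x)|\to0$ in probability. If $\lambda(\cdot)$ is nondecreasing, then $\hat F_n^{-1}(\tau)\to\lambda(\tau)$ in probability at each of its continuity points.*

The estimator uses neither instruments nor covariates.

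## 3 Computation

Existence can be certified on one finite region. The proof of Theorem 2.2 gives a number $R_0$ such that $R^{4d}\ell(R)\le1/2$ for a single $R\ge R_0$ suffices. A simpler sufficient condition, which involves only one-dimensional integrals, comes from the decoupling argument of Aizenman and Molchanov (1993).

**Proposition 3.1.** *Assume (A1)–(A3). The conditions of Theorem 2.2 hold if, for some $t\in(0,1)$,*
$$
\Gamma_t=\Big(\sum_jw(j)^t\Big)\sup_{g\in\mathbb R}\frac{\int_0^1|\lambda(\tau)|^t\,|1-g\lambda(\tau)|^{-t}\,d\tau}{\int_0^1|1-g\lambda(\tau)|^{-t}\,d\tau}<1 .
$$

The number $g$ represents the feedback of a unit on its own spatial lag. With one neighbor and $g=0$, the expression reduces to the time-series quantity $E|\lambda(\tau)|^t$.

The estimator of Section 2.4 takes $O(n)$ operations:

*Step 1.* Find the unit $\hat k$ with the largest absolute response.

*Step 2.* Compute $Y_j/U_j$ for $j\in\mathcal S_n$.

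*Step 3.* Report the empirical quantiles of these ratios.

## 4 Examples

**Example 1.** Take the design of Dong, Hou and Song (2021), with $\tau$ uniform on $(0,1)$ and weights satisfying (A1). With $\xi_i=F^{-1}(\tau_i)$,
$$
\lambda_i=\lambda+c_0\xi_i,\qquad \varepsilon_i=\alpha+b\xi_i+(\beta+c_1\xi_i)X_i+e_i .
$$
Here $F$ is $N(0,1)$ or $t(3)$, $X_i\sim U(0,1)$ and $e_i\sim N(0,1)$, with $\xi_i,X_i,e_i$ independent. For every $c_0>0$, conditions (A2) and (A3) hold and there are explosive quantiles. So no stationary solution has a mean.

If $|\lambda|<1$ and $c_0$ is small enough, Proposition 3.1 applies and Theorems 2.3 and 2.4 hold. For normal $F$, the response has all moments at $c_0=0$ and tail index one at every small $c_0>0$. Section A.7 verifies the conditions.

**Example 2.** Let $d=1$ and $w(\pm1)=1/2$. Let $\lambda_i$ have a Lipschitz density supported in $[5,5.01]$, with independent standard normal errors. Every quantile is explosive.

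On this chain, any bounded and compactly supported density of $V_0$ gives $E|G_D(i,j)|^t\le Ce^{-c|i-j|}$ for some $t\in(0,1)$, uniformly over intervals $D$ (Minami, 1996; Hamza, Sims and Stolz, 2010). As in Section A.7, this implies (c), so a weakly dependent stationary solution exists. If $\lambda(\cdot)$ is fused to any constant in its range, Proposition 2.1 shows that none exists. Here the model exists only because of its interquantile variation.

## 5 Conclusion and discussion

For regular SQAR models with nonnegative lag coefficients on a lattice, the bound $\lambda(\tau)\le1$ is exactly the condition for an integrable stationary solution. Beyond it, weakly dependent solutions exist exactly under localization, and all of them have tail index one.

Theorem 2.2 identifies the existence region with the localization region but does not compute it. That is a central problem of mathematical physics. A recent preprint (OpenAI, 2026) announces pure point spectrum on $\mathbb Z^2$ for uniform potentials of any positive strength. That statement contains no decay rate and is not used here.

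There are further limits. The threshold $a_d$ is large, and for solutions with stronger dependence we prove only that the mean is infinite. Condition (A3) excludes regions of exactly constant $\lambda(\tau)$. The solutions are simultaneous equilibria, and we make no claim that an adjustment process reaches them. Finally, the estimator uses only a power of $\log n$ observations, and the best rate for $\lambda(\cdot)$ remains open.

## Appendix

Constants $C,c>0$ may change from line to line and do not depend on the finite region. Vectors and matrices indexed by a finite set are extended by zero, and $\|\cdot\|$ is the Euclidean norm. Conditions (A1)–(A3) are in force except in the proofs of Proposition 2.1 and Theorem 2.1(1).

By (A3), the density $\rho$ of $V_0$ is continuous and at most $C/(1+v^2)$. Hence $\lambda_0$ has a bounded density, and $P(|V_0|>y)+P(|\lambda_0|>y)\le C/y$.

### A.1 Preliminary Lemmas

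We use two published estimates. They hold for any real symmetric $W_D$ and i.i.d. $V_i$ with a bounded density.

- **(F1)** For $0<t<1$ and $i,j\in D$, $E\big(|G_D(i,j)|^t\mid V_k,\ k\ne i,j\big)\le C_t$ (Aizenman and Molchanov, 1993; Aizenman et al., 2001).
- **(F2)** The number $\mathcal N$ of eigenvalues of $H_D$ in an interval $I$ satisfies $E\,\mathcal N(\mathcal N-1)\le C|D|^2|I|^2$ (Minami, 1996; Combes, Germinet and Klein, 2009).

For $k\in D$, write $D'=D\setminus\{k\}$. Let $\delta_k$ be the unit vector at $k$ and let $w_k$ be the $k$th column of $W$. For real $z$, set
$$
\Sigma_k^D(z)=w_k^T(H_{D'}-z)^{-1}w_k,\qquad \varphi_k^D(z)=\delta_k+(H_{D'}-z)^{-1}w_k .
$$
We omit $z$ when it is zero, and $D$ when it is clear. Put $h_k=w_k^TY^{D'}$. These three quantities do not involve the shock at $k$, and $E|\Sigma_k|^{1/2}\le C$ by (F1). Block inversion gives
$$
G_D=G_{D'}+\frac{\varphi_k\varphi_k^T}{V_k-\Sigma_k},\qquad Y^D=Y^{D'}+Y_k^D\varphi_k,\qquad \varphi_k^TW_D\varepsilon_D=\Sigma_k\varepsilon_k+h_k . \tag{A.1}
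$$
If $Hy=f$ on $D$, then for $i\in D$,
$$
y_i=(G_Df)_i+\sum_{u\in D,\ v\notin D}G_D(i,u)w_{uv}y_v . \tag{A.2}
$$
With $s=1/10$, Hölder's inequality gives
$$
E|AB|^s\le(E|A|^s)^{3/4}\big(E|A|^{1/2}+E|B|^{1/2}\big)^{1/4}. \tag{A.3}
$$

**Lemma 1 (Small values).** *Let $D$ be a cube, $k\in D$ and $0<\theta\le1/2$.*

(i) *If $b$ is deterministic and $b_k=1$, then $P(|b^T\varphi_k|<\theta^C)\le C\theta^{1/4}$.*

(ii) *If $j\in D$ and $0<|j-k|\le r$, then $P(|\varphi_k(j)|<\theta^{Cr})\le Cr\theta^{1/4}$.*

*Proof.* For any deterministic $b$ and $F\subset D'$, put $A_F=b_k+b^TG_Fw_k$. Then $A_{D'}=b^T\varphi_k$. If $u\in F$ and $A_{F\setminus\{u\}}\ne0$, (A.1) gives
$$
A_F=A_{F\setminus\{u\}}\frac{V_u-\Sigma'}{V_u-\Sigma_u^F},
$$
where $\Sigma'$ does not involve $V_u$. Except with probability $C\theta^{1/4}$, the numerator has modulus at least $\theta^{1/2}$ and the denominator has modulus at most $\theta^{-1/2}$. Deleting the sites of a set $S$ one at a time therefore gives
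$$
P\big(|A_{D'}|<\theta^{|S|}|A_{D'\setminus S}|\big)\le C|S|\theta^{1/4}.
$$

For (i), delete the neighbors of $k$, which leaves the value 1.

For (ii), take $b=\delta_j$ and a shortest path $k=k_0,\dots,k_L=j$ in the graph of $W_D$, so that $L\le dr$. Delete all neighbors of the path that are not on it. The set $F=\{k_1,\dots,k_L\}$ is then isolated in what remains of $D'$, and $H_F$ is tridiagonal. The remaining value has modulus
$$
\frac{\prod_l w_{k_{l-1}k_l}}{|\det H_F|}\ge c^L\prod_{u\in F}(1+|V_u|)^{-1}.
$$
This is at least $\theta^{Cr}$ except with probability $Cr\theta$. ∎

Let $(z_l,\psi_l)$ be the eigenvalues and orthonormal eigenvectors of $H_D$. The next lemma is a form of spectral averaging.

**Lemma 2 (Eigenvalue formula).** *For measurable $\Psi\ge0$ that is even in $\psi$,*
$$
E\sum_l\psi_l(k)^2\,\Psi(z_l,\psi_l,V,\varepsilon)=\iint E\Big[p\big(z+\Sigma_k(z),x\big)\,\Psi\Big(z,\frac{\varphi_k(z)}{\|\varphi_k(z)\|},V,\varepsilon\Big)\Big]dx\,dz .
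$$
*On the right, $(V_k,\varepsilon_k)$ is set equal to $(z+\Sigma_k(z),x)$.*

*Proof.* Fix the shocks away from $k$. A given $z$ has an eigenvector with $\psi(k)\ne0$ for at most one value of $V_k$. Indeed, two values $v,\tilde v$ would give $(v-\tilde v)\psi(k)\tilde\psi(k)=0$ by symmetry. So the finitely many eigenvalues of $H_{D'}$ can be ignored.

Any other $z$ is an eigenvalue exactly when $V_k=z+\Sigma_k(z)$, and its eigenvector is proportional to $\varphi_k(z)$. The derivative of $z+\Sigma_k(z)$ is $\|\varphi_k(z)\|^2=\psi(k)^{-2}$. Change variables from $V_k$ to $z$ on each branch. ∎

The following lemma adapts Wegner's argument for a lower bound on the density of states.

**Lemma 3 (Resonances).** *Suppose that there are explosive quantiles. There are compact intervals $J\subset\operatorname{int}J'$ with $0\notin J'$, a cube $B$, and constants $\eta_0,c_*>0$ with the following properties.*

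(i) *For $v\in J'$ and $y\in\mathbb R$, $\rho(v)\ge c_*$ and $P(|\varepsilon_0-y|\le c_*\mid V_0=v)\le1/4$.*

(ii) *If $|z|\le\eta_0$ and a translate $B'$ of $B$ lies in $D$, then $\sum_{k\in B'}P(z+\Sigma_k^D(z)\in J)\ge c_*$.*

*Proof.* Choose a nondegenerate interval $J'\subset(w_-,1)\setminus\{0\}$ on which $\rho>0$, and a nondegenerate interval $J$ in its interior. The family $\{p(v,\cdot):v\in J'\}$ is compact in $L^1$, hence uniformly integrable. This gives (i).

Take $v_1<v_2$ in the interior of $J$, and put $\eta_0=(v_2-v_1)/4$. Comparing moments shows that the eigenvalue distribution of $W_B$ converges, as $B$ grows, to the law of $\hat w$ at a uniform frequency. That law has support $[w_-,1]$. Fix $B$ so large that $W_B$ has more than $4|\partial B|$ eigenvalues in $(v_1+\eta_0,v_2-\eta_0)$.

For $k\in B'$, draw $V_k^-$ and $V_k^+$ independently from the law of $V_0$ conditioned on $J\cap(-\infty,v_1]$ and on $J\cap[v_2,\infty)$, respectively. Cutting the links between $B'$ and $D\setminus B'$ is a perturbation of rank at most $2|\partial B|$. Hence $H_D-z$ has strictly more negative eigenvalues with $V^-$ on $B'$ than with $V^+$.

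Replace $V^-$ by $V^+$ one site at a time. The number of negative eigenvalues equals that of $H_{D'}-z$ plus $1\{V_k<z+\Sigma_k(z)\}$. So at some step $z+\Sigma_k(z)\in[V_k^-,V_k^+]\subset J$. Each intermediate configuration has density at most $C^{|B|}$ with respect to the original law. A union bound proves (ii). ∎

### A.2 Proof of Proposition 2.1

Weak dependence gives $\sum_j\Delta(j)<\infty$, so $g=Y^*-Y$ is absolutely summable almost surely. Its Fourier transform satisfies $(1-\lambda\hat w)\hat g=\varepsilon_0^*-\varepsilon_0$ at every frequency. The first factor has a zero. Hence $\varepsilon_0^*=\varepsilon_0$ almost surely, a contradiction. ∎

### A.3 Proof of Theorem 2.1

**Unit roots.** Let $\Lambda=\operatorname{diag}(\lambda_i)$ and $Y=\sum_{k\ge0}(\Lambda W)^k\varepsilon$. Let $S$ be a random walk from the origin with step law $w$, and let $N_k$ be the number of distinct sites among $S_0,\dots,S_k$. The $k$th term at the origin is $E_S(\lambda_{S_0}\cdots\lambda_{S_{k-1}}\varepsilon_{S_k})$. By Jensen's inequality and independence, its $q$th absolute moment is at most
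$$
E|\varepsilon_0|^q\,E_S\,\theta^{N_k-1},\qquad\theta=E|\lambda_0|^q<1 .
$$

If $N_k\le k^{1/4}$, the first coordinate of the walk stays within $r_0k^{1/4}$ of zero. Splitting time into blocks of length $\lfloor\sqrt k\rfloor$ and using the central limit theorem bounds this probability by $Ce^{-c\sqrt k}$. So the $k$th term has $L^q$ norm at most $C\exp(-ck^{1/4})$, and the series solves (2.1). The terms of $Y_j$ with $k<|j|/r_0$ do not involve the origin, which gives weak dependence.

**Explosive quantiles.** Suppose that $E|Y_0|<\infty$. We test the equations against a bounded vector that is almost annihilated by $H_D$ but correlated with the errors. It is constructed by projecting a Gaussian vector onto a convex set, a device from discrepancy theory (Rothvoss, 2017).

*Step 1: spectral estimates.* Let $D$ be a cube of $m$ sites tiled by translates of the cube $B$ of Lemma 3. For $0<\eta\le\eta_0$, let $\Pi$ be the spectral projection of $H_D$ for $[-\eta,\eta]$. Define
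$$
Z_j=\operatorname{sgn}(V_j)\,\Phi^{-1}\big(F_{\varepsilon\mid V}(\varepsilon_j\mid V_j)\big),\qquad \tilde\varepsilon_j=V_j\{\varepsilon_j-E(\varepsilon_j\mid V_j)\},
$$
where $\Phi$ is the standard normal distribution function. Then $Z$ is a standard Gaussian vector independent of $V$. If $\mu(v)$ is a conditional median of $\varepsilon_0$, then
$$
\omega(v):=E(Z_0\tilde\varepsilon_0\mid V_0=v)=|v|\,E\big(|Z_0|\,|\varepsilon_0-\mu(v)|\mid V_0=v\big)\ge0 .
$$
By Lemma 3(i), $\omega\ge c$ on $J$. Lemmas 2 and 3(ii), together with (A3), give
$$
E\,Z^T\Pi\tilde\varepsilon=E\sum_j\Pi_{jj}\,\omega(V_j)\ge c\eta m,\qquad E\operatorname{tr}\Pi+E\|\Pi\tilde\varepsilon\|^2\le C\eta m. \tag{A.4}
$$

*Step 2: the test vector.* For $T\ge2$, consider the symmetric convex set
$$
\mathcal K=\{x:\ |(\Pi x)_i|\le T\ \text{ and }\ |(H_D\Pi x)_i|\le\eta T\ \text{ for all }i\in D\}.
$$
Given $V$, the vector $Z$ violates each constraint with probability at most $\Pi_{ii}/T^2$. By Šidák's (1967) inequality, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Thus $P(Z\in\mathcal K\mid V)\ge\exp(-4\operatorname{tr}\Pi/T^2)$.

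Let $\bar Z$ be the Euclidean projection of $Z$ onto $\mathcal K$. Talagrand's (1996) inequality bounds the squared quadratic Wasserstein distance from the standard Gaussian law by twice the relative entropy. Applied to the Gaussian law conditioned on $\mathcal K$, it gives
$$
E(\|Z-\bar Z\|^2\mid V)\le8\operatorname{tr}\Pi/T^2 .
$$
Put $f=\Pi\bar Z$. Then $E\|f\|^2\le C\eta m$. Since $\bar Z$ is odd in $Z$, we also have $E(f\mid V)=0$. By (A.4) and the Cauchy–Schwarz inequality, we can fix $T$, independently of $\eta$ and $m$, so that $E f^T\tilde\varepsilon\ge c\eta m$.

*Step 3: the contradiction.* The model implies
$$
\sum_{j\in D}f_jV_j\varepsilon_j=\sum_{i\in D}(H_Df)_iY_i-\sum_{u\in D,\ v\notin D}f_uw_{uv}Y_v .
$$
The right side is integrable. Conditioning on $V$ shows that the left side has mean $Ef^T\tilde\varepsilon$. We have $|(H_Df)_i|\le\eta T$ and $\|H_Df\|\le\eta\|f\|$. Splitting $|Y_i|$ at a level $y$ gives
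$$
c\eta m\le\eta m\big\{T\,E|Y_0|1_{\{|Y_0|>y\}}+Cy\sqrt\eta\big\}+CTm^{1-1/d}E|Y_0| .
$$
Divide by $\eta m$. Let $m\to\infty$, then $\eta\to0$, then $y\to\infty$. This gives $c\le0$, a contradiction. ∎

### A.4 Proof of Theorem 2.2

**(b) implies (c).** This is a variant of the finite-volume criterion of Aizenman et al. (2001). Suppose that $B_R(i)$ and $B_R(j)$ lie in $D$ and that $|i-j|>2R+r_0$. Two applications of (A.2) give
$$
G_D(i,j)=\sum G_{B_R(i)}(i,u)\,w_{uv}\,G_D(v,v')\,w_{v'u'}\,G_{B_R(j)}(u',j),
$$
where $v$ and $v'$ lie outside both boxes. Integrate over $V_v,V_{v'}$ using (F1), and then use independence of the boxes. This gives $E|G_D(i,j)|^s\le C\ell(R)^2$.

Let $R$ be large and $5R\le R'\le25R$. Apply (A.2) to $G_{B_{R'}}\delta_0$ on the annulus $B_{R'}\setminus B_{3R}$. For $u\in\partial B_{R'}$, this writes $G_{B_{R'}}(u,0)$ as a sum of $O(R^{d-1})$ terms. Each is a weight times an entry of the inverse on the annulus times some $G_{B_{R'}}(v,0)$ with $v\in\partial B_{3R}$. The preceding bound and (A.3) give
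$$
\ell(R')\le CR^{2d-2}\ell(R)^{3/2}.
$$
So $x(R)=R^{4d}\ell(R)$ satisfies $x(R')\le x(R)^{3/2}$ for all $R$ beyond some $R_0$. If $x(R_1)\le1/2$ with $R_1\ge R_0$, then $x(R')\le2^{-(3/2)^k}$ for $5^kR_1\le R'\le5^{k+1}R_1$ and $k\ge1$. Since $(3/2)^4>5$, (c) follows.

**(c) implies (a).** By (F1) and Hölder's inequality, $E|Y_v^D|^{1/2}\le C|D|$. Let $D\supset B_R(i)$. Apply (A.2) on $B_R(i)$ to $Y^D$ and to the columns of $G_D$, and use (A.3). This gives
$$
E|Y_i^D-Y_i^{B_R(i)}|^s+\sum_jE|G_D(i,j)-G_{B_R(i)}(i,j)|^s\le C|D|\exp(-R^{1/4}/2).
$$
Take $D=B_{R+1}(i)$ and sum over $R$. We obtain stationary limits $Y_i$ and $G(i,\cdot)\in\ell^1$ such that, for every finite $D\supset B_R(i)$,
$$
E|Y_i^D-Y_i|^s+\sum_jE|G_D(i,j)-G(i,j)|^s\le C|D|\exp(-R^{1/5}). \tag{A.5}
$$
In particular, $Y_i^{B_R}\to Y_i$ in probability for each $i$, so $Y$ solves (2.1). The variable $Y_j^{B_{|j|-1}(j)}$ does not involve the origin. Hence $\Delta(j)$ decays faster than every power.

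**(a) implies (b).** Suppose that $\Delta(j)=O(|j|^{-a})$. Call a family $A_R$ *small* if $E\min(1,|A_R|)=O(R^{-a'})$, where $a'$ depends only on $(a,d)$ and tends to infinity with $a$. Sums of $O(R^d)$ uniformly small terms are small. If $E|B|^{1/2}\le C$, then
$$
E\min(1,|A_RB|)\le y\,E\min(1,|A_R|)+Cy^{-1/2},\qquad y\ge1 .
$$
So multiplication by such a $B$ preserves smallness.

Replace $\varepsilon_0$ by a conditionally independent copy $\varepsilon_0'$ given $\lambda_0$, and let $g$ be the resulting change in $Y$. Comparing both fields with the same $Y^*$ gives $E\min(1,|g_j|)\le2\Delta(j)$. Also $Hg=\zeta\delta_0$ with $\zeta=V_0(\varepsilon_0'-\varepsilon_0)$. For $u\in\partial B_R$, (A.2) gives
$$
\zeta\,G_{B_R}(u,0)=g_u-\sum_{u'\in B_R,\ v\notin B_R}G_{B_R}(u,u')w_{u'v}g_v, \tag{A.6}
$$
and the right side is small.

Put $A_R=|\varphi_0(u)|/(1+|\Sigma_0|)$, computed in $B_R$. For small $c$, the event $\{|\zeta|\ge c,\ |V_0|\le1/c\}$ has positive probability and is independent of $A_R$. On this event, (A.1) gives $c^2A_R\le|\zeta G_{B_R}(u,0)|$. So $A_R$ is small, and hence so is
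$$
|G_{B_R}(u,0)|=A_R\,(1+|\Sigma_0|)\,|G_{B_R}(0,0)| .
$$
A variable $A$ with bounded half moment satisfies $E|A|^s\le C\{E\min(1,|A|)\}^s$. Therefore (b) holds once $a$ exceeds a constant depending only on $d$.

**Uniqueness.** Let $\tilde Y$ be the difference of two weakly dependent solutions, so that $H\tilde Y=0$. Mark by a star the quantities obtained after resampling the origin. Then
$$
H^*(\tilde Y^*-\tilde Y)=(V_0-V_0^*)\tilde Y_0\,\delta_0 .
$$
As in (A.6), $(V_0-V_0^*)\tilde Y_0\,G^*_{B_R}(u,0)$ is small for $u\in\partial B_R$. Lemma 1(ii) with $\theta=e^{-R}$, together with (A.1), shows that $|(V_0-V_0^*)G^*_{B_R}(u,0)|\ge e^{-CR^2}$ except with probability $CRe^{-cR}$. Thus $P(\log|\tilde Y_0|>x)\le Cx^{-a'/2}$.

Choose $a_d$ large enough for the previous part and for $a'>10d$. With probability tending to one, $\max_{|v|\le R+r_0}|\tilde Y_v|\le\exp(R^{1/5})$. By (c) and Markov's inequality, also $\sum_{u\in\partial B_R}|G_{B_R}(0,u)|\le\exp(-R^{1/4})$ with probability tending to one. Now (A.2) gives $\tilde Y_0=0$. ∎

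### A.5 Proof of Theorem 2.3

#### A.5.1 Finite-Sample Tail Lemma

The essential point of the next lemma is that its errors are polynomial in the size of the region.

**Lemma 4.** *Let $m=|D|$ and $t\ge1$.*

(i) *There is $\kappa\in(0,1)$ such that, for every deterministic $b$ with $\max_i|b_i|\le1$,*
$$
\big|P(\pm b^TY^D>t)-K_D(b)/t\big|\le Cm^Ct^{-1-\kappa},
$$
*where*
$$
K_D(b)=\sum_{k\in D}E\Big[\frac{|b^T\varphi_k|}{\|\varphi_k\|^2}\int|\Sigma_kx+h_k|\,p(\Sigma_k,x)\,dx\Big]\le Cm^2 .
$$

(ii) *If an event $\mathcal B$ is determined by the shocks in $D\setminus\{k\}$, then*
$$
P(|Y_k^D|>t,\ \mathcal B)\le Cm^3t^{-1}P(\mathcal B)^{1/6}+Ct^{-2}.
$$

*Proof.* Put $M=\sqrt m\,\|\varepsilon_D\|$. Sum Lemma 2 over $k$. This writes the mean counting measure of the triples $(z_l,\psi_l,\varepsilon_D)$ as $dz\,\nu_z(d\psi,d\varepsilon)$, with $\nu_z$ defined for every $z$ by the right side of the lemma. By (A3), $\nu_z$ has mass at most $Cm$, and $\int M^2\,d\nu_z\le Cm^3$.

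The substitution $V_j\mapsto V_j-z$ shows that $\nu_z$ is $\nu_0$ computed with $p(\cdot+z,\cdot)$ in place of $p$. For $|z|\le1$, these two densities are within $C|z|^{\gamma/2}$ in $L^1(\mathbb R^2)$, by (A3) and splitting at $|v|=|z|^{-\gamma/2}$. Replace the factors one at a time, using the second bound in (A3) at site $k$. This gives
$$
\|\nu_z-\nu_0\|_{TV}\le Cm^2|z|^{\gamma/2}. \tag{A.7}
$$

(i) Let $A=(b^T\psi)(\psi^TW_D\varepsilon_D)$, with value $A_l$ at $\psi_l$. Then
$$
b^TY^D=b^T\varepsilon_D+\sum_lA_l/z_l,\qquad |b^T\varepsilon_D|\le M,\qquad \sum_l|A_l|\le M .
$$
By (A.1), $K_D(b)=\int|A|\,d\nu_0\le Cm^2$. We may assume that $t$ exceeds a constant not depending on $m$.

Choose $1/q<\sigma_1<1/2<\sigma_2<1-\sigma_1$, and put $\eta=t^{-\sigma_2}$. Consider the event that $M\le t^{\sigma_1}$ and at most one eigenvalue lies in $[-\eta,\eta]$. By (A2) and (F2), it fails with probability at most $Cm^qt^{-q\sigma_1}+Cm^2t^{-2\sigma_2}$. On this event, all terms other than the one from that eigenvalue sum to at most $2t^{\sigma_1+\sigma_2}$ in modulus.

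Let $I(u)$ be the expected number of $l$ with $|z_l|\le\eta$ and $A_l/z_l>u$. By (F2), $I(u)$ differs by at most $Cm^2\eta^2$ from the probability that such an $l$ exists. So, up to errors of the stated order, $P(b^TY^D>t)$ lies between $I(t+2t^{\sigma_1+\sigma_2})$ and $I(t-2t^{\sigma_1+\sigma_2})$.

For $u\ge t/2$, compare
$$
I(u)=\int_{-\eta}^{\eta}\nu_z(A/z>u)\,dz\qquad\text{with}\qquad\int_{\mathbb R}\nu_0(A/z>u)\,dz=\frac{K_D(b)}u .
$$
Choose $0<\sigma_3<1-\sigma_2$ with $(1-\sigma_3)(1+\gamma/2)>1$. By (A.7), the integrals over $|z|\le t^{\sigma_3-1}$ differ by at most $Cm^2t^{-(1-\sigma_3)(1+\gamma/2)}$. Elsewhere each integrand is at most $Cm^3(tz)^{-2}$, which contributes $Cm^3t^{-1-\sigma_3}$. Since $\sigma_1+\sigma_2<1$, the claim for the upper tail follows. For the lower tail, replace $b$ by $-b$.

(ii) The event $|\varepsilon_k|>t/2$ has probability at most $Ct^{-2}$. Outside it, $|Y_k^D|>t$ requires $|\psi_l(k)|M>t|z_l|/(2m)$ for some $l$. The expected number of such $l$ with $|\psi_l(k)|\le\theta$ is at most
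$$
\int\min\{Cm,\ Cm^5\theta^2(tz)^{-2}\}\,dz\le Cm^3\theta/t .
$$
For the other $l$, insert the factor $\psi_l(k)^2/\theta^2$ and the indicator of $\mathcal B$. Lemma 2 bounds their expected number by
$$
\theta^{-2}\int\min\{CP(\mathcal B),\ Cm^4(tz)^{-2}\}\,dz\le Cm^2\theta^{-2}P(\mathcal B)^{1/2}/t .
$$
Take $\theta=P(\mathcal B)^{1/6}$. ∎

#### A.5.2 Proof of Theorem 2.3

**Tail index one.** Let $b=\delta_0$ or $b=w_0$, so that $b^TY$ is $Y_0$ or $U_0$. Fix a sufficiently large constant $A$. Lemma 4(i) and (A.5) give, for large $R$,
$$
\big|tP(\pm b^TY>t)-K_{B_R}(b)\big|\le CR^{-2},\qquad R^A\le t\le(R+1)^A .
$$
Consecutive ranges share an endpoint, so $|K_{B_{R+1}}(b)-K_{B_R}(b)|\le CR^{-2}$. Hence $K_{B_R}(b)$ has a finite limit, and the expansions hold with $c=1/A$.

It remains to prove positivity. Let $D\supset B_R(k)$, with $R\to\infty$ and $|D|$ bounded by a fixed power of $R$. By (A.5), $G_D\delta_k$ converges in $\ell^1$ in probability. The variables $1/G_D(k,k)=V_k-\Sigma_k^D$ are tight, so $G(k,k)\ne0$ almost surely. Therefore $\|\varphi_k^D\|$ is tight, and $\Sigma_k^D$ converges in probability to a stationary limit $\Sigma_k^\infty$. These statements are uniform in $k$ by translation.

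Lemma 3(ii) and closedness of $J$ give $P(\Sigma_0^\infty\in J)>0$. Hence $P(\Sigma_k^D\in J')\ge c$ for large $R$. By Lemma 3(i), the $k$th summand of $K_D(b)$ is at least
$$
c\,E\big[1\{\Sigma_k^D\in J'\}\,|b^T\varphi_k^D|\,\|\varphi_k^D\|^{-2}\big]. \tag{A.8}
$$
For $k=0$, the number $b^T\varphi_0^D$ equals $1$ or $\Sigma_0^D$. As $0\notin J'$, (A.8) is bounded below in both cases. Thus $K,K'>0$.

**Cauchy limit.** Fix a small $\sigma>0$, and let $L$ be an integer with $n^\sigma\le L\le n^{2\sigma}$. Place $\lfloor N/L\rfloor^d$ disjoint cubes $Q$ of side $L$ in $D_N$. Let $Q^0$ consist of the sites of $Q$ at distance more than $\sqrt L$ from its complement. The sums $S_Q=\sum_{i\in Q^0}Y_i^Q$ are i.i.d.

At most $Cn^{1-\sigma/2}$ sites of $D_N$ lie outside the sets $Q^0$. By Part 1, $E\min(1,|Y_0|/n)\le Cn^{-1}\log n$. Together with (A.5), this gives
$$
E\min\Big(1,\Big|\bar Y_n-n^{-1}\sum_QS_Q\Big|\Big)\le Cn^{-c}. \tag{A.9}
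$$

Put $K_L=K_Q(1_{Q^0})$. Apply (A.8) and Lemma 1(i) at each $k\in Q^0$. This shows that $K_L\ge cL^d$ for large $L$. By Lemma 4(i),
$$
P(\pm S_Q>t)=K_Lt^{-1}1_{\{t\ge1\}}+r_\pm(t),\qquad |r_\pm(t)|\le CL^C\min(1,t^{-1-\kappa}).
$$
Let $\mu_L=\int_0^\infty(r_+-r_-)\,dt$. Integration by parts and $\int_0^\infty t^{-1}\sin t\,dt=\pi/2$ give, for $0<\theta\le1$,
$$
Ee^{\mathrm i\theta S_Q}=1+\mathrm i\theta\mu_L-\pi K_L\theta+O(L^C\theta^{1+\kappa}).
$$
Set $\chi_L=(\mu_L+\mathrm i\pi K_L)/L^d$. If $\sigma$ is small enough, independence and (A.9) give
$$
Ee^{\mathrm i\theta\bar Y_n}=e^{\mathrm i\theta\chi_L}+O(n^{-c}). \tag{A.10}
$$
This is uniform in the admissible $L$ and in $\theta$ on bounded subsets of $[0,\infty)$.

By Part 1, the left side of (A.10) tends to one uniformly for $0\le\theta\le(\log n)^{-2}$. Taking continuous logarithms on that interval gives $|\chi_L-\chi_{L'}|\le Cn^{-c}(\log n)^2$ for any two admissible $L,L'$.

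Large integers $L\le L'\le2L$ are both admissible for some $n\asymp L^{2/(3\sigma)}$. So $|\chi_L-\chi_{L'}|\le CL^{-c}$, and $\chi_L$ converges to some $\chi$ with $\operatorname{Im}\chi>0$. By (A.10), $\bar Y_n$ converges to the Cauchy law with location $\operatorname{Re}\chi$ and scale $\operatorname{Im}\chi$. ∎

### A.6 Proof of Theorem 2.4

Let $R=\lceil(\log n)^6\rceil$ and $t=n/(\log n)^{6d+1}$. By (A.5), with probability tending to one,
$$
|Y_j-Y_j^{B_R(k)}|\le1\quad\text{for all }k\in D_N\text{ and }|j-k|\le r_n .
$$
Among the variables $Y_k^{B_R(k)}$, at least $cn/R^d$ are independent. By Theorem 2.3 and (A.5), each exceeds $2t$ with probability at least $c/t$. Hence $|Y_{\hat k}^{B_R(\hat k)}|>t$ with probability tending to one.

Fix $0<\eta<1/4$. For $k\in D_N$ and $D=B_R(k)$, let $\mathcal B_k$ be the event that one of the following occurs.

- Some $j\in B_{r_n}(k)\setminus\{k\}$ has $|\varphi_k^D(j)|<n^{-\eta}$ or $|Y_j^{D'}|+|\varepsilon_j|+|\lambda_j|>n^\eta$.
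- The empirical distribution function of the $\lambda_j$ over these $j$ is farther than $r_n^{-1/4}$ from that of $\lambda_0$ in the supremum norm.

This event does not involve the shock at $k$. Use Lemma 1(ii) with $\theta=n^{-\eta/(Cr_n)}$, Markov's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality. They give $P(\mathcal B_k)\le C\exp\{-c(\log n)^{1/4}\}$.

Both $|D|$ and $n/t$ are bounded by powers of $\log n$. Lemma 4(ii) therefore gives
$$
\sum_{k\in D_N}P\big(|Y_k^{B_R(k)}|>t,\ \mathcal B_k\big)\to0 .
$$
So $\mathcal B_{\hat k}$ fails with probability tending to one. Then (A.1) gives $|Y_j|\ge n^{1-2\eta}$ for all $j\in\mathcal S_n$, and
$$
|\hat\lambda_j-\lambda_j|=\frac{|\lambda_j\varepsilon_j|}{|Y_j-\varepsilon_j|}\le2n^{-1+4\eta}.
$$
Since $\eta$ is arbitrary, this proves Part 1. Part 2 follows from the second condition in $\mathcal B_{\hat k}$ and the bounded density of $\lambda_0$. ∎

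### A.7 Proof of Proposition 3.1 and Verification of Example 1

For $i\ne j$ in $D$, (A.1) gives $G_D(i,j)=\varphi_i(j)\lambda_i/(1-\Sigma_i\lambda_i)$. Also $V_iG_D(i,j)=\sum_kw_{ik}G_D(k,j)$. Integrating first over $\lambda_i$, we obtain
$$
E|G_D(i,j)|^t\le\Gamma_t\max_{|k-i|\le r_0}E|G_D(k,j)|^t .
$$
Iteration and (F1) give $E|G_D(i,j)|^t\le Ce^{-c|i-j|}$. Exponential decay passes to the exponent $1/10$ by Jensen's inequality or by interpolation with (F1). This proves (c). ∎

In Example 1, the density $f$ of $\lambda_0$ satisfies $f(y)\le C(1+|y|)^{-4}$ and $|f'(y)|\le C(1+|y|)^{-5}$, and $\rho(v)=v^{-2}f(1/v)$. Given $V_0=v$ and $X_0$, the error is normal with variance one and with a mean that is affine in $1/v$. Therefore
$$
\int(1+x^2)p(v,x)\,dx\le C\rho(v)(1+v^{-2}),\qquad \int|\partial_vp(v,x)|\,dx\le|\rho'(v)|+C\rho(v)v^{-2}.
$$
These are at most $C/(1+v^2)$ and $C$, respectively, which gives (A3). Condition (A2) holds with $2<q<3$.

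Suppose that $|\lambda|<1$. Choose $t<1$ with $|\lambda|^t\sum_jw(j)^t<1$. The supremum in $\Gamma_t$ is at most
$$
|\lambda|^t+c_0^t\max\Big\{E|\xi_0|^t,\ \sup_y\frac{E\big(|\xi_0|^t|\xi_0-y|^{-t}\big)}{E|\xi_0-y|^{-t}}\Big\}.
$$
The denominator is at least $c(1+|y|)^{-t}$. The numerator is at most $C(1+|y|)^{-t}$, as one sees by splitting at $|\xi_0-y|=|y|/2$. Hence $\Gamma_t<1$ for all sufficiently small $c_0$.
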